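\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}_2}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ADL}{\mathrm{ADL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Approximate Description Length, Euclidean Covering Numbers, and Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Approximate Description Length (ADL) of a set in $\reals^d$ is the number of bits needed to describe its points without bias and with variance at most one in every direction. Daniely and Katzhendler observed that isometries preserve ADL, so it is a function of Euclidean distances alone. We ask whether this function is stable. Do the Euclidean covering numbers, taken at all radii, determine ADL?

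They determine it up to a logarithmic factor for sign-symmetric sets, up to a square (and an additive $\log d$) for convex sets, and only up to an exponential in general. The square is optimal: two convex sets can have equivalent log-covering numbers at every radius, while their ADLs are $\Theta(n)$ and $\Theta(n^2)$. Without convexity, changing all distances by a factor of $1+o(1)$ can raise ADL from $O(\log d)$ to $2^{\Omega(\sqrt{\log d})}$. The examples come from error correcting codes that are simple on random lines.
\end{abstract}

\section{Introduction}

Daniely and Granot \cite{DG19,DG24} developed Approximate Description Length in order to bound the sample complexity of neural networks. Their method compresses a network one layer at a time. It therefore has to measure classes whose outputs are vectors, even when the network itself outputs a number.

Daniely and Katzhendler \cite{DK22} compared ADL with covering numbers. For real outputs they found the two to be nearly equivalent. For vector outputs they gave separations, using classes on a one point domain, that is, subsets of $\reals^d$. Their sets are rotated cubes, which have large ADL and small covers in $\ell_\infty$. They extend this to norms in which ADL $n$ always implies a log-covering number of at most $n/\varepsilon^2$.

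The Euclidean norm is not such a norm,\footnote{Theorem 1.14 of \cite{DK22} is worded in terms of the Euclidean norm, but the covers in its proof are $\ell_\infty$ covers.} since the unit ball has ADL $O(\log d)$ and needs at least $2^d$ balls of radius $1/2$. Yet it is the norm most closely tied to ADL. A lemma in \cite{DK22} shows that ADL is invariant under isometric embeddings, so the Euclidean distances in a set determine its ADL exactly. One may then hope that approximate distances determine it approximately, and that a formula in terms of Euclidean covering numbers exists, provided that radii larger than $1$ are allowed. This is what happens for the coding cost of the Gaussian location model \cite{Mourtada}.

We show that there is essentially one candidate for such a formula,
\[
\kappa(\HH)=\inf_{r\ge 1}\left(r^2+\log \NN(\HH,r)\right).
\]
It bounds ADL from above, up to a constant factor and an additive $\log d$, and it gives the right answer for the rotated cubes. How far below $\kappa$ the ADL can fall depends on the set. For sign-symmetric sets the loss is at most logarithmic. For convex sets ADL can fall to order $\sqrt{\kappa}$ and no further. For general sets it can fall to $\log^2\kappa$, and never below order $\log\kappa$.

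The sets with small ADL consist of a very large number of well separated codewords. To describe a codeword we reveal it along one random line. This leaves its identity almost completely hidden, but it estimates every linear functional of the codeword with small variance.

\subsection{Notation}
Logarithms are in base $2$, and $\|\cdot\|$ is the Euclidean norm. We write $a\lesssim b$ when $a\le Cb$ for a universal constant $C$. As in \cite[Section 4]{DK22}, a \emph{class} is a set $\HH\subset\reals^d$, which we take to be nonempty and bounded. It is \emph{sign-symmetric} if it is closed under changing the sign of any one coordinate.

\subsection{Euclidean Covering Numbers}

\begin{definition}[Covering number]
$\NN(\HH,r)$ is the least number of closed Euclidean balls of radius $r$, with arbitrary centers, that cover $\HH$.
\end{definition}

Since $\NN(\HH,\cdot)$ is non-increasing, every $r>0$ satisfies
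\begin{equation}\label{eq:kappa}
\kappa(\HH)\ \ge\ \min\left(r^2,\ \log\NN(\HH,r)\right).
\end{equation}
The quantity $\kappa$ is familiar from statistics. Up to constants it is one plus the capacity of the channel that adds standard Gaussian noise to a point of $\HH$; see \cite{HO97} and \cite[Section 4.3]{Mourtada}. Our proofs do not use this fact. It does give the results a second reading: input-dependent noise with mean zero and covariance at most $I$ can let through exponentially less information than Gaussian noise does.

\subsection{Approximate Description Length}

On a one point domain the definitions of \cite{DG19} and \cite{DK22} impose the same variance condition.

\begin{definition}[$\sigma$-estimator]
A random vector $\hat h$ is a $\sigma$-estimator of $h\in\reals^d$ if $\E\hat h=h$ and $\Var\langle u,\hat h\rangle\le\sigma^2$ for all unit vectors $u$.
\end{definition}

\begin{definition}[ADL]
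A $(\sigma,n)$-compressor for $\HH$ consists of a fixed decoder $D:\{0,1\}^*\to\reals^d$ and, for each $h\in\HH$, a random string $w$ such that $\E\,\len(w)\le n$ and $D(w)$ is a $\sigma$-estimator of $h$. We let $\ADL(\HH)$ be the least integer $n\ge1$ for which $\HH$ has a $(1,n)$-compressor.
\end{definition}

The decoder shares no randomness with the encoder, so random seeds count toward the length. ADL does not increase under passing to a subset, or under a linear map of spectral norm at most $1$. Averaging $\lceil\sigma^2\rceil$ independent outputs, whose strings are made self-delimiting at a cost of $2\,\len(w)+2$ bits each, gives the following.

\begin{lemma}[\cite{DG19}]\label{lem:avg}
If $\HH$ has a $(\sigma,n)$-compressor with $\sigma,n\ge1$, then $\ADL(\HH)\lesssim\sigma^2n$.
\end{lemma}

\subsection{Our Contribution: ADL vs Euclidean Covering Numbers}

We begin by explaining the choice of $\kappa$. Apart from the term $\log d$, it is the smallest upper bound on ADL that is insensitive to bounded distortion of distances.

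\begin{theorem}\label{thm:upper}
Every class $\HH\subset\reals^d$ satisfies
\[
\ADL(\HH)\lesssim\kappa(\HH)+\log d .
\]
Conversely, for every $0<\eta\le1$ there is a map $F:\HH\to\reals^{d'}$, with $d'\le d+\kappa(\HH)$, that multiplies each distance by a factor in $[1,1+\eta]$ and satisfies $\ADL(F(\HH))\gtrsim\eta\,\kappa(\HH)$.
\end{theorem}

For a ball of radius $r\ge1$ this gives $r^2+\log d$ in place of the bound $r^2\log(dr)$ of \cite{DG19,DK22}. The corresponding rate is known when only the trace of the covariance is constrained \cite{vqSGD}. Our proof uses the sketches of \cite{AMS,CCF}.

The question is now whether $\kappa$ also bounds ADL from below. It nearly does for $\ell_p$ balls, ellipsoids, and all other sign-symmetric classes and their rotations.

\begin{theorem}\label{thm:sign}
If $\HH\subset\reals^d$ is sign-symmetric, then $\ADL(\HH)\gtrsim\kappa(\HH)/\log(2d)$.
\end{theorem}

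For convex classes there is a weaker bound, which does not involve the dimension.

\begin{theorem}\label{thm:convex}
If $\HH$ is convex and $\ADL(\HH)=n$, then $\log\NN(\HH,84n)\le4n$. Hence $\ADL(\HH)\gtrsim\sqrt{\kappa(\HH)}$.
\end{theorem}

Our main result is that the square root is optimal up to a constant factor. Moreover, the radius in Theorem \ref{thm:convex} marks a threshold. At a radius smaller by a constant factor, the \emph{logarithm} of the covering number can be almost exponential in the ADL.

\begin{theorem}\label{thm:convextight}
For every large enough $n$ there is a centrally symmetric polytope $K\subset\reals^d$, with $\log d\lesssim n$, such that
\[
\ADL(K)=\Theta(n),\qquad\kappa(K)=\Theta(n^2),\qquad\log\NN(K,n/3)\ge2^{\lfloor n/\log n\rfloor}.
\]
There is also a centrally symmetric polytope $K'$ with $\ADL(K')=\Theta(n^2)$ such that, for all $r>0$,
\[
\log\NN(K,r)\ \le\ \log\NN(K',r)\ \le\ 2\log\NN(K,r/16).
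\]
\end{theorem}

So even for norm balls, knowing all the log-covering numbers up to constants leaves the ADL undetermined between $n$ and $n^2$. Without convexity, no polynomial relation survives.

\begin{theorem}\label{thm:general}
Every class satisfies $\ADL(\HH)\ge\frac17\log\kappa(\HH)$. On the other hand, for infinitely many $d$ there is a finite class $\HH\subset\reals^d$ with
\[
\ADL(\HH)\lesssim\log d\qquad\text{and}\qquad\kappa(\HH)\ge2^{\Omega(\sqrt{\log d})}.
\]
This class has a copy in $\reals^{2d}$, with all distances preserved up to a factor of $1+o(1)$, whose ADL is $2^{\Omega(\sqrt{\log d})}$.
\end{theorem}

Finally, we measure the gap in terms of the dimension. The averaging argument of \cite{DG19,DK22} yields $\kappa\lesssim\sqrt d\cdot\ADL$. We improve this bound, and show that a power of $d$ is necessary.

\begin{theorem}\label{thm:dim}
If $\HH\subset\reals^d$ has $\ADL(\HH)=n$, then for all $r\ge10$,
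\[
\log\NN(\HH,r)\lesssim n^2\left(1+d/r^4\right).
\]
Furthermore, $\kappa(\HH)\lesssim n^2+(n^2d)^{1/3}$ and $\kappa(\HH)\lesssim n\,d^{1/3}$.

Conversely, fix a rational $0<\gamma<1$. For infinitely many $d$ there is a class $\HH\subset\reals^d$ with $\ADL(\HH)=O_\gamma(d^{\gamma^2}\log d)$ and $\kappa(\HH)\ge d^\gamma/9$.
\end{theorem}

The two halves meet at $\gamma=1/2$. Up to logarithms, the largest $\kappa$ among classes of ADL $d^{1/4}$ is $d^{1/2}$. For non-convex classes we leave two gaps open. The least ADL for a given $\kappa$ lies between $\log\kappa$ and $\log^2\kappa$, and the largest ratio $\kappa/\ADL$ in $\reals^d$ lies between $d^{1/4}/\log d$ and $d^{1/3}$.

The constructions borrow two ideas. Restricting a polynomial to a random line is the classical method of local correction \cite{BF}. Using minors to obtain many functions that are affine along prescribed directions comes from Mao's construction of Cayley high dimensional expanders \cite{Mao}. We use minors of Hankel matrices (see \cite{Conca} for their algebra) and prove the few properties we need. The easy first sentence of Theorem \ref{thm:general} parallels the error bound for list-decodable mean estimation under bounded covariance \cite{CSV,DKS}.

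\section{Proofs of the Basic Bounds}

\subsection{Proof of Theorem \ref{thm:upper}}

We need an upper bound for balls and a lower bound for cubes. The $\ell_1$ ball will be used only in Section \ref{sec:convextight}, where it matters that $r$ and $\log d$ are added and not multiplied.

\begin{lemma}\label{lem:balls}
Let $r\ge1$. In $\reals^d$, the Euclidean ball of radius $r$ has ADL $O(r^2+\log d)$, and the $\ell_1$ ball of radius $r$ has ADL $O(r+\log d)$.
\end{lemma}

\begin{proof}
Let $B$ be a power of two. Take $4$-wise independent uniform signs $\xi_1,\dots,\xi_d$ and, independently of them, pairwise independent uniform buckets $b_1,\dots,b_d\in\{0,1\}^{\log B}$. Random polynomials of degree at most three over a binary field provide these from a seed of $O(\log(2dB))$ bits. Define $S\in\reals^{B\times d}$ by $Se_i=\xi_ie_{b_i}$. For fixed $u,h\in\reals^d$,
\[
\inner{u,S^TSh-h}=\sum_{i<j}\xi_i\xi_j\,\mathbf 1[b_i=b_j]\,(u_ih_j+u_jh_i).
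\]
The summands are centered and uncorrelated. Thus $\E S^TS=I$ and
\begin{equation}\label{eq:sketch}
\E\inner{u,S^TSh-h}^2\le\frac{2\|u\|^2\|h\|^2}{B}.
\end{equation}
To \emph{round} a vector is to move each coordinate, independently and without bias, to one of the two adjacent integers. This gives a $\frac12$-estimator and preserves the expected $\ell_1$ norm.

\medskip\noindent\emph{The Euclidean ball.} Take $r^2\le B<2r^2$. Send the seed and the rounding $y$ of $Sh$, and decode as $S^Ty$. The output is unbiased. Its variance in a unit direction $u$ is at most $2+\frac14\E\|Su\|^2\le3$. Writing $y$ in unary takes $O(B+\|y\|_1)$ bits, and
\[
\E\|y\|_1=\E\|Sh\|_1\le\sqrt{B\,\E\|Sh\|^2}\le2r^2 .
\]
Lemma \ref{lem:avg} gives the claim.

\medskip\noindent\emph{The $\ell_1$ ball.} Here we round first. Let $y$ be the rounding of $h$, and let $J=\lfloor\log(r+1)\rfloor$. The binary digits of the numbers $|y_i|$ give a decomposition
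\[
y=\sum_{j=0}^J2^jy^j,\qquad y^j\in\{0,\pm1\}^d,\qquad\sum_{j=0}^J2^j\|y^j\|_1=\|y\|_1 .
\]
In particular $\E\|y^j\|^2=\E\|y^j\|_1\le r2^{-j}$. Let $B_0\in[r,2r)$ be a power of two and put $B_j=4^jB_0$. Draw one seed for $B_J$ buckets, independently of $y$. Let $S_j$ be the sketch that uses only the first $\log B_j$ bits of each $b_i$. Send the seed and the integer vectors $S_jy^j$, and decode as $\sum_j2^jS_j^TS_jy^j$.

The output is unbiased. By \eqref{eq:sketch} and the triangle inequality in $L_2$, its standard deviation in a unit direction is at most
\[
\frac12+\sum_{j\ge0}2^j\sqrt{\frac{2r2^{-j}}{r4^j}}=\frac12+\sqrt2\sum_{j\ge0}2^{-j/2}\le6 .
\]
To encode $S_jy^j$, split its coordinates into $\lceil B_j/8^j\rceil$ groups of size at most $8^j$. For each group write its $\ell_1$ mass in unary, followed by a sign and a $3j$-bit position for each unit of mass. Since $\|S_jy^j\|_1\le\|y^j\|_1$, the expected total length is at most
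\[
\sum_{j=0}^J\left(2r2^{-j}+1+(3j+2)\,r2^{-j}\right)\lesssim r .
\]
The seed adds $O(\log(2dr))$ bits, and Lemma \ref{lem:avg} again gives the claim.
\end{proof}

\begin{lemma}\label{lem:cube}
Suppose that $\ADL(\HH)=n$ and that $\HH$ contains $(\xi_1h_1,\dots,\xi_dh_d)$ for all $\xi\in\{\pm1\}^d$. Then $\sum_i\min(h_i^2,1)\le9n$.
\end{lemma}

\begin{proof}
Draw $\xi$ uniformly, let $w$ be the string that describes the resulting vector, and let $X=D(w)$. The weights $2^{-2\len(w)-1}$ sum to one over all strings, so the entropy of $w$ is at most $2n+1\le3n$. As the signs are independent, $\sum_iI(\xi_i;w)\le I(\xi;w)\le3n$.

Put $\mu_i=\E[\xi_i\mid w]$. Pinsker's inequality gives $\E\mu_i^2\le2\ln2\cdot I(\xi_i;w)$. Also $h_i=\E\xi_iX_i=\E\mu_iX_i$ and $\E X_i^2\le1+h_i^2$. By Cauchy--Schwarz,
\[
\E\mu_i^2\ge\frac{h_i^2}{1+h_i^2}\ge\frac12\min(h_i^2,1).
\]
Summing over $i$ gives $\sum_i\min(h_i^2,1)\le12\ln2\cdot n\le9n$.
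\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\kappa=\kappa(\HH)$, and choose $r\ge1$ with $r^2+\log\NN(\HH,r)\le2\kappa$. To describe $h$, name a center within distance $r$ of it in an optimal cover, and compress the difference by Lemma \ref{lem:balls}. This proves the upper bound.

For the converse we may assume $\eta\kappa\ge16$, as otherwise the identity map works. Let $r=\sqrt{\kappa/2}\ge1$. The definition of $\kappa$ gives $\log\NN(\HH,r)\ge\kappa/2$, so $\HH$ contains at least $2^{\kappa/2}$ points at pairwise distances greater than $r$. Let $k=\lfloor\eta\kappa/8\rfloor$, and let $g$ be a bijection from $2^k$ of these points to $\{\pm1\}^k$. It is $\sqrt\eta$-Lipschitz, because $2\sqrt k\le\sqrt\eta\,r$.

Kirszbraun's theorem \cite{Kirszbraun} says that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Extend $g$ in this way and put $F(h)=(h,g(h))$. Then $F$ multiplies each distance by a factor in $[1,\sqrt{1+\eta}]$. The projection of $F(\HH)$ on the last $k$ coordinates contains $\{\pm1\}^k$, so $\ADL(F(\HH))\ge k/9$ by Lemma \ref{lem:cube}.
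\end{proof}

\subsection{Proof of Theorem \ref{thm:sign}}

All our covers are built from the decodings of short strings.

\begin{lemma}\label{lem:short}
Fix a $(1,n)$-compressor for $\HH\subset\reals^d$, where $n\ge1$ is an integer, and let $Z=\{D(w):\len(w)<4n\}$. Then $|Z|<2^{4n}$, and for every $h\in\HH$:
\begin{enumerate}
\item For each orthogonal projection $P$ of rank at most $k$, some $z\in Z$ has $\|Pz-Ph\|\le2\sqrt k$. In particular, $\log\NN(P\HH,2\sqrt k)\le4n$.
\item For each unit vector $e$, some $z\in Z$ has $\|z-h\|\le2\sqrt d$ and $|\inner{z-h,e}|\le2$.
\item Some $z\in Z$ has $\|z-h\|\le2^{2n+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat h$ be the output on $h$. We have $\E\|P(\hat h-h)\|^2\le k$. By Markov's inequality, each of the events $\hat h\notin Z$, $\|P(\hat h-h)\|>2\sqrt k$ and $|\langle\hat h-h,e\rangle|>2$ has probability at most $1/4$. This proves item 1, and taking $P=I$ proves item 2. For item 3, some $z\in Z$ is output with probability at least $\frac34 2^{-4n}$. The variance bound in the direction of $z-h$ then gives $\frac342^{-4n}\|z-h\|^2\le1$.
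\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sign}]
Let $n=\ADL(\HH)$. By Lemma \ref{lem:cube}, each $h\in\HH$ has at most $9n$ coordinates of absolute value above $1$, and its other coordinates have total norm at most $3\sqrt n$. There are at most $(d+1)^{9n}$ coordinate projections of rank at most $9n$. Applying item 1 of Lemma \ref{lem:short} to each of them gives
\[
\log\NN(\HH,9\sqrt n)\le9n\log(d+1)+4n .
\]
Therefore $\kappa(\HH)\lesssim n\log(2d)$.
\end{proof}

\section{Convex Classes}

\subsection{Proof of Theorem \ref{thm:convex}}

A convex class either stays close to a low dimensional affine subspace or contains a simplex of large volume. A short description rules out the second option.

\begin{proof}
Let $k=4n$ and fix $h_0\in\HH$. As long as possible, choose $h_{i+1}\in\HH$ at distance greater than $20k$ from the affine span of $h_0,\dots,h_i$.

Suppose that we reach $h_k$. By convexity, $\HH$ contains a $k$-simplex of volume at least $(20k)^k/k!\ge20^k$. Let $P$ project on the $k$-dimensional subspace parallel to it. By Lemma \ref{lem:short}, the image of the simplex, which has the same volume, is covered by $2^k$ balls of radius $2\sqrt k$. A $k$-dimensional ball of radius $\sqrt k$ has volume at most $(2\pi e)^{k/2}$. So these balls have total volume at most $(4\sqrt{2\pi e})^k<20^k$, a contradiction.

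Hence all of $\HH$ is within distance $80n$ of an affine subspace $h_0+L$ with $\dim L<k$. Now let $P$ project on $L$. Each $h\in\HH$ is within $80n$ of $(I-P)h_0+Ph$. This point is within $2\sqrt k\le4n$ of $(I-P)h_0+Pz$ for some $z\in Z$. Thus $\log\NN(\HH,84n)\le4n$, and $\kappa(\HH)\lesssim n^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convextight}}\label{sec:convextight}

We will index the coordinates by a vector space over a finite field, and build a polytope whose restriction to each line in a suitable family lies in a rotated $\ell_1$ ball. The first step shows that compressing these restrictions suffices.

From now on $q$ is a power of two, $d=q^m$, and $\reals^d$ is the space of real functions on $\F_q^m$. Fix a nontrivial additive character $\chi:\F_q\to\{\pm1\}$, and write $y\cdot x=\sum_iy_ix_i$ for $x,y\in\F_q^m$.

\begin{definition}
A nonempty family $\WW$ of $s$-dimensional subspaces of $\F_q^m$ is \emph{$\lambda$-spread} if every nonzero $y\in\F_q^m$ is orthogonal to at most a $\lambda$ fraction of its members. A \emph{block} is a coset of a member of $\WW$.
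\end{definition}

\begin{lemma}\label{lem:local}
Let $\WW$ be $\lambda$-spread, and put $p=q^{s-m}$. Let $\HH\subset\reals^d$ satisfy $\|h\|_\infty\le r/\sqrt d$ for all $h\in\HH$, where $\lambda r^2\le1$. Suppose that for every block $V$ the class $\{p^{-1/2}h|_V:h\in\HH\}$ has ADL at most $n$. Then
\[
\ADL(\HH)\lesssim n+\log(d|\WW|).
\]
\end{lemma}

\begin{proof}
Choose $W\in\WW$ and $x\in\F_q^m$ uniformly and independently, and let $V=x+W$. Send $(W,x)$, followed by the description of a $1$-estimator $Y$ of $p^{-1/2}h|_V$. The output $\hat h$ equals $p^{-1/2}Y$ on $V$ and zero elsewhere. Each point lies in $V$ with probability $p$, so $\E\hat h=h$.

Fix a unit vector $u$. The conditional variance satisfies
\[
\E\,\Var\big(\langle u,\hat h\rangle\mid V\big)\le p^{-1}\,\E\|u|_V\|^2=1 .
\]
For the conditional mean, let $g(a)=u(a)h(a)$ and expand $g(a)=\sum_yc_y\chi(y\cdot a)$. The average of $\chi(y\cdot a)$ over $a\in x+W$ is $\chi(y\cdot x)$ if $y\perp W$, and is zero otherwise. Hence
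\[
\E\big[\langle u,\hat h\rangle\mid V\big]=p^{-1}\sum_{a\in V}g(a)=d\sum_{y\perp W}c_y\chi(y\cdot x).
\]
By orthogonality of the characters and Parseval's identity, the variance of this expression is
\[
d^2\sum_{y\ne0}\Pr_W[y\perp W]\,c_y^2\ \le\ \lambda d\sum_au(a)^2h(a)^2\ \le\ \lambda r^2\ \le\ 1 .
\]
So $\hat h$ is a $\sqrt2$-estimator, and Lemma \ref{lem:avg} applies.
\end{proof}

We next construct the codewords. Fix $k\ge1$, let $m=3k-1$, and assume $q\ge4m$. For $x=(x_0,\dots,x_{m-1})$ let $M(x)$ be the $k\times2k$ Hankel matrix
\[
M(x)_{ij}=x_{i+j},\qquad0\le i<k,\quad0\le j<2k .
\]
Let $\FF$ be the $\F_q$-linear span of its $k\times k$ minors, viewed as polynomials in $x$. For $a\in\F_q$ put $v_a=(1,a,\dots,a^{m-1})$. For $f\in\FF$ define a unit vector $\phi_f\in\reals^d$ by $\phi_f(x)=\chi(f(x))/\sqrt d$.

\begin{lemma}\label{lem:hankel}
The space $\FF$ has the following properties.
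\begin{enumerate}
\item $\dim\FF=\binom{2k}{k}\ge2^k$.
\item For all $f\in\FF$, $x\in\F_q^m$ and $a\in\F_q$, the function $\tau\mapsto f(x+\tau v_a)$ is affine.
\item If $f,g\in\FF$ are distinct, then $\|\phi_f-\phi_g\|\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The minor on columns $c_0<\dots<c_{k-1}$ is a signed sum, over permutations $\pi$, of the monomials $\prod_ix_{i+c_{\pi(i)}}$. Give the variable $x_t$ the weight $t^2$. By the rearrangement inequality, the total weight $\sum_i(i+c_{\pi(i)})^2$ is maximized only by the identity. So the minor has a unique heaviest monomial, $\prod_ix_{i+c_i}$. The indices $i+c_i$ are strictly increasing, and therefore this monomial determines the columns. Given a nontrivial combination of minors, take a participating minor whose heaviest monomial has the largest weight. That monomial occurs in no other participating minor, so the combination is nonzero. This proves item 1.

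For item 2, note that $M(x+\tau v_a)=M(x)+\tau M(v_a)$, and that $M(v_a)=(a^ia^j)_{ij}$ has rank one. Expand a minor multilinearly in its columns. Every term that takes two or more columns from $\tau M(v_a)$ vanishes.

For item 3, let $f\in\FF$ be nonzero. It is homogeneous of degree $k$ with $1\le k<q$, so it is not constant as a function on $\F_q^m$. By item 2,
\[
f(x+\tau v_a)=f(x)+\tau\beta_a(x),\qquad\text{where }\beta_a(x)=f(x+v_a)-f(x).
\]
Since $q\ge m$, the vectors $v_a$ span $\F_q^m$. Thus some $\beta_a$ is not identically zero. It has degree at most $k$, so by the Schwartz--Zippel lemma it vanishes on at most a $k/q$ fraction of the points. Consequently
\[
\left|\E_x\chi(f(x))\right|=\left|\E_x\E_\tau\,\chi\big(f(x)+\tau\beta_a(x)\big)\right|\le\Pr_x[\beta_a(x)=0]\le\frac12 .
\]
Applying this to the difference of two distinct members of $\FF$ gives $\inner{\phi_f,\phi_g}\le1/2$, which is item 3.
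\end{proof}

\begin{lemma}\label{lem:code}
Let $1\le r\le\sqrt{q/m}$, let $\Phi=\{r\phi_f:f\in\FF\}$, and let $K$ be the convex hull of $\Phi\cup(-\Phi)$. Then
\[
\ADL(\Phi)\lesssim k\log q,\qquad\ADL(K)\lesssim r+k\log q,\qquad\log\NN(\Phi,r/3)\ge2^k .
\]
\end{lemma}

\begin{proof}
Let $\WW$ consist of the $q$ lines $\F_qv_a$. For $y\ne0$, the expression $y\cdot v_a$ is a nonzero polynomial in $a$ of degree less than $m$. So $\WW$ is $(m/q)$-spread. All vectors in $K$ have entries bounded by $r/\sqrt d$, and $\log(d|\WW|)=3k\log q$.

Fix a block $V=\{x+\tau v_a:\tau\in\F_q\}$. By item 2 of Lemma \ref{lem:hankel}, the vector $p^{-1/2}\phi_f|_V$ has the form
\[
\tau\mapsto\pm q^{-1/2}\chi(\beta\tau)\qquad\text{for some }\beta\in\F_q .
\]
The $q$ functions $q^{-1/2}\chi(\beta\tau)$ are an orthonormal basis of $\reals^V$. Thus $p^{-1/2}\Phi|_V$ has at most $2q$ elements, and its ADL is $O(\log q)$. Also, $p^{-1/2}K|_V$ lies in a rotated $\ell_1$ ball of radius $r$, and its ADL is $O(r+\log q)$ by Lemma \ref{lem:balls}. Lemma \ref{lem:local} now gives the first two bounds. The third holds because a ball of radius $r/3$ contains at most one of the vectors $r\phi_f$, and $\log|\FF|\ge2^k$.
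\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convextight}]
Apply Lemma \ref{lem:code} with $r=n$, $k=\lfloor n/\log n\rfloor$ and a power of two $q\in[3n^3,6n^3)$. Since $m\le3n$, its hypotheses hold for large $n$. We have $\log d=m\log q\lesssim n$, and the lemma gives $\ADL(K)\lesssim n$ and $\log\NN(K,n/3)\ge2^k$. Take $n$ so large that $2^k\ge4n^2$. Then \eqref{eq:kappa} gives $\kappa(K)\ge n^2/9$. As $K$ lies in a ball of radius $n$, also $\kappa(K)\le n^2$. Theorem \ref{thm:convex} shows that $\ADL(K)\gtrsim n$.

Let $Q=[-1,1]^{n^2}$ and $K'=K\times Q$. Lemma \ref{lem:cube} gives $\ADL(K')\ge n^2/9$. Since $K'$ lies in a ball of radius $2n$, Lemma \ref{lem:balls} gives $\ADL(K')\lesssim n^2$.

It remains to compare covering numbers at an arbitrary radius, which we denote by $\varepsilon$. As $K$ is a projection of $K'$, we have $\NN(K,\varepsilon)\le\NN(K',\varepsilon)$. If $\varepsilon\ge2n$ then $\NN(K',\varepsilon)=1$, and there is nothing more to prove. Otherwise, let $j\ge1$ satisfy $2n4^{-j}\le\varepsilon<8n4^{-j}$. The cube $Q$ lies in a ball of radius $n$, so the standard volume bound gives
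\[
\NN(Q,\varepsilon/2)\le(1+4n/\varepsilon)^{n^2}\le16^{jn^2}\le|\Phi|^j .
\]
On the other hand, $K$ is convex and contains $0$, so it contains all the points
\[
\frac34\sum_{i=0}^{j-1}4^{-i}h_i,\qquad h_0,\dots,h_{j-1}\in\Phi .
\]
Distinct members of $\Phi$ are at distance between $n$ and $2n$. Hence two sequences that first differ at index $i$ give points at distance at least
\[
\frac34\,4^{-i}\left(n-\frac{2n}3\right)=4^{-i-1}n\ge4^{-j}n>\frac\varepsilon8 .
\]
It follows that $\NN(K,\varepsilon/16)\ge|\Phi|^j$. Therefore
\[
\NN(K',\varepsilon)\le\NN(K,\varepsilon/2)\,\NN(Q,\varepsilon/2)\le\NN(K,\varepsilon/16)^2.\qedhere
\]
\end{proof}

\section{General Classes}

\subsection{Proof of Theorem \ref{thm:general}}

In Lemma \ref{lem:code}, the cost of the radius $r$ is linear for the polytope and only logarithmic for its vertices. So for the vertices we can afford an exponentially large radius.

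\begin{proof}
If $\ADL(\HH)=n$, item 3 of Lemma \ref{lem:short} gives $\kappa(\HH)\le2^{4n+2}+4n\le2^{7n}$. This is the first claim.

For the example, let $\HH$ be the class $\Phi$ of Lemma \ref{lem:code}, with $q=2^{k+4}$ and $r=\sqrt{q/m}$. Then $\log d=(3k-1)(k+4)=\Theta(k^2)$ and $\ADL(\HH)\lesssim k^2$. By \eqref{eq:kappa},
\[
\kappa(\HH)\ge\min\left(\frac q{9m},\,2^k\right)\ge\frac{2^k}{2k}=2^{\Omega(\sqrt{\log d})}.
\]
Also $\kappa(\HH)\le r^2\le d$. Theorem \ref{thm:upper} with $\eta=\kappa(\HH)^{-1/2}$ therefore gives a copy in $\reals^{2d}$ with distortion $1+o(1)$ and ADL $\Omega(\kappa(\HH)^{1/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}}

Plain averaging estimates all $d$ coordinates of $h$. The upper bound saves on this by estimating only the inner products of $h$ with the compressor's own outputs. These already separate any two distant members of the class.

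\begin{proof}[Proof of the upper bounds]
Take $Z$ from Lemma \ref{lem:short}, and let $U$ be the set of unit vectors $(z-z')/\|z-z'\|$ for distinct $z,z'\in Z$. Then $|U|\le2^{8n}$. Put $\delta=\min\big(1,r^2/(8\sqrt d)\big)$.

Fix $h\in\HH$. We use medians of means, as in \cite{DG19}. By Chebyshev's inequality, an average of $\lceil64/\delta^2\rceil$ independent outputs estimates a given $\inner{h,u}$ to within $\delta/2$, except with probability $1/16$. The median of $L=8n+3$ independent such estimates fails with probability at most $2^L16^{-L/2}=2^{-L}$. So with probability at least $7/8$, a single collection of outputs gives accurate medians for all $u\in U$.

This collection is encoded by a string of expected length $O(n^2/\delta^2)$. By Markov's inequality, we can assign to each $h$ one string of length $O(n^2/\delta^2)$ whose medians are all accurate. This partitions $\HH$ into $2^{O(n^2/\delta^2)}$ cells. If $h,h'$ share a cell, then
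\[
\inner{h-h',z-z'}\le\delta\|z-z'\|\qquad\text{for all }z,z'\in Z .
\]
Suppose that $\Delta=\|h-h'\|>r$. Apply item 2 of Lemma \ref{lem:short} to $h$ and to $h'$, both times with $e=(h-h')/\Delta$, to obtain $z$ and $z'$. Then
\[
\Delta(\Delta-4)\le\inner{h-h',z-z'}\le\delta(\Delta+4\sqrt d)\le\Delta+r^2/2 .
\]
Since $\Delta\ge10$, this gives $\Delta^2/2\le\Delta^2-5\Delta\le r^2/2$, a contradiction. So every cell has diameter at most $r$, and $\log\NN(\HH,r)\lesssim n^2/\delta^2\lesssim n^2(1+d/r^4)$.

Taking $r^2=100(n^2d)^{1/3}$ gives $\kappa(\HH)\lesssim n^2+(n^2d)^{1/3}$. When $n\le d^{1/3}$, this is $O(nd^{1/3})$. When $n>d^{1/3}$, let $j=\lceil\sqrt{d/n}\,\rceil$. Lemma \ref{lem:avg} gives $\ADL(\sqrt j\,\HH)\lesssim jn$, so $\log\NN(\HH,2\sqrt{d/j})\lesssim jn$ by item 1 of Lemma \ref{lem:short}. Hence $\kappa(\HH)\lesssim n+\sqrt{nd}\lesssim nd^{1/3}$ in this case as well.
\end{proof}

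For the lower bound we keep the number of variables fixed and replace the minors by a Reed--Muller code.

\begin{proof}[Proof of the lower bound]
Write $\gamma=s/m$ with integers $1\le s<m$. Let $q$ be a large power of two, $d=q^m$ and $\ell=\lfloor q^\gamma\rfloor$, so that $\ell\le q/2$. Let $\FF$ now be the space of polynomials of total degree at most $\ell$ in $m$ variables over $\F_q$. Then
\[
\log|\FF|=\binom{\ell+m}{m}\log q=\Theta_m(q^s\log q)=o(d).
\]
Two distinct members of $\FF$ disagree on at least $d/2$ points. Choose independent uniform signs $\sigma(x,y)$ for $x\in\F_q^m$ and $y\in\F_q$, and put $\psi_f(x)=\sigma(x,f(x))/\sqrt d$. For $f\ne g$, Hoeffding's inequality shows that $\psi_f$ and $\psi_g$ differ in fewer than $d/8$ coordinates with probability at most $e^{-d/16}$. For large $q$, a union bound lets us fix the signs so that $\|\psi_f-\psi_g\|^2\ge1/2$ for all $f\ne g$.

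Let $r=q^{s/2}$ and $\HH=\{r\psi_f:f\in\FF\}$. Its points are more than $2r/3$ apart. For large $q$, \eqref{eq:kappa} gives
\[
\kappa(\HH)\ge\min(r^2/9,\ \log|\FF|)=d^\gamma/9 .
\]
Let $\WW$ be the family of all $s$-dimensional subspaces of $\F_q^m$, so that $|\WW|\le q^{ms}$. A nonzero vector is orthogonal to a fraction $(q^{m-s}-1)/(q^m-1)\le r^{-2}$ of them. On a block, each $f\in\FF$ restricts to a polynomial of degree at most $\ell$ in $s$ variables. Such a polynomial is described exactly by $\binom{\ell+s}{s}\log q$ bits. By Lemma \ref{lem:local},
\[
\ADL(\HH)\lesssim\binom{\ell+s}{s}\log q+m(s+1)\log q=O_\gamma\big(d^{\gamma^2}\log d\big).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMS} N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. \emph{Journal of Computer and System Sciences}, 58(1), 1999.

\bibitem{BF} D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. In \emph{STACS}, 1990.

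\bibitem{CCF} M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.

\bibitem{CSV} M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. In \emph{STOC}, 2017.

\bibitem{Conca} A. Conca. Straightening law and powers of determinantal ideals of Hankel matrices. \emph{Advances in Mathematics}, 138, 1998.

\bibitem{DG19} A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. In \emph{NeurIPS}, 2019. arXiv:1910.05697.

\bibitem{DG24} A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs.\ element-wise Lipschitz activation. In \emph{ALT}, 2024. arXiv:2211.09634.

\bibitem{DK22} A. Daniely and G. Katzhendler. Approximate description length, covering numbers, and VC dimension. arXiv:2209.12882, 2022.

\bibitem{DKS} I. Diakonikolas, D. M. Kane and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. In \emph{STOC}, 2018. arXiv:1711.07211.

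\bibitem{vqSGD} V. Gandikota, D. Kane, R. K. Maity and A. Mazumdar. vqSGD: Vector quantized stochastic gradient descent. In \emph{AISTATS}, 2021.

\bibitem{HO97} D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Annals of Statistics}, 25(6), 1997.

\bibitem{Kirszbraun} M. D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fundamenta Mathematicae}, 22, 1934.

\bibitem{Mao} S. Mao. Abelian Cayley high-dimensional expanders with polylogarithmic degree. arXiv:2609.08937, 2026.

\bibitem{Mourtada} J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

\end{thebibliography}
\end{document}
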